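\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[letterpaper,margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\qpc}{\mathrm{qpc}}
\newcommand{\hq}{\widehat{\mathrm{qpc}}}
\newcommand{\tq}{\widetilde{\mathrm{qpc}}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\tri}{\operatorname{tri}}
\allowdisplaybreaks

\begin{document}
\title{Quantile Partial Correlation Screening under an Arbitrary Mixing Rate:
The Sharp Cost of Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
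\maketitle

\begin{abstract}
This paper determines how serial dependence and the size $r$ of the conditioning
sets jointly limit the number $p$ of sample quantile partial correlations (QPCs)
that converge uniformly. We extend the main theorem of \citet{CL} from geometric
$\beta$-mixing to every $\beta$-mixing rate, and we prove lower bounds. Under
mixing at rate $k^{-a}$, uniform consistency holds if and only if
$p\,r^{1+a}=o(n^{a})$. Under geometric mixing with $r$ a power of $n$, the
boundary is $r\log p\log n\asymp n$, whereas the earlier theorem needs
$\log p=O(\min\{n/r^2,n^{1/2}\})$. We also obtain exact rates. For $a>1$ and $r$
up to a power of $n$, the minimax rate is $(r^{1/a}\log p/n)^{1/2}$. A median of
blockwise QPCs attains it even where the sample QPC is inconsistent.
\newline
\emph{Keywords: quantile partial correlation; variable screening; polynomial
mixing; leverage; minimax rate.}
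\end{abstract}

\section{Introduction}

Forecasts of tail quantiles, such as the growth-at-risk of \citet{ABG}, can draw
on macroeconomic panels with more series than time periods. A selection step is
then needed. Its reliability depends on the number of series, on their
persistence, and on how many of them are controlled for.

Variable screening, which goes back to \citet{FL}, ranks predictors by a measure
of association. For quantile regression, \citet{MLT} use the quantile partial
correlation (QPC) of \citet{LLT}, and \citet{XL} propose a copula-based variant.
These screening results assume independent observations. \citet{You} treats mean
regression with dependent data. The work closest to ours is \citet{CL}. Suppose
that $\beta(k)\le e^{-Bk}$ and that the conditioning sets have size
$r\asymp n^{\gamma}$, where $0\le\gamma<2\kappa<1/2$. Their Theorem~1 states that
$p$ sample QPCs are all within $Cr^{1/2}n^{-\kappa}$ of their targets, except
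with probability
\begin{equation}\label{eq:CL}
Cp\left(re^{-cn^{1-2\kappa}/r}+e^{-cn^{1-4\kappa}}+n^{1/2}e^{-Bn^{1/2}}\right).
\end{equation}
We know of no published bound for QPC screening under slower mixing, and of no
published lower bound under dependence.

More is known about averages. \citet{Rio} and \citet{MPR} give deviation
inequalities for mixing sums, and \citet{DMR} and \citet{DM} bound empirical
processes. \citet{LO} and \citet{LT26} study the median of means for mixing data.
A QPC differs from an average because it contains a fitted regression with $r$
coefficients. Bounded, well-conditioned predictors can have a linear combination
of unit variance that is of order $r^{1/2}$ on an event of probability $1/r$.
Under dependence, the visits to this event can cluster. A fraction $u$ of the
sample can then move the QPC by $r^{1/2}u$, and a fraction $1/r$ can take over
the fit. The link between leverage and breakdown is classical for fixed designs
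\citep{HJKP}. We quantify its interaction with the mixing rate.

We make three contributions. First, Theorem~\ref{thm:1} gives a finite-sample
bound for every mixing rate, which also improves both the error and the
probability in the geometric case. Second, Theorem~\ref{thm:2} gives lower
bounds. Together the two theorems locate the boundary of uniform consistency in
$(n,p,r)$ and give exact rates. Third, we show that the sample QPC can be
suboptimal under polynomial mixing, and that a median of blockwise QPCs is
minimax optimal.

Section~2 defines the model and the statistics. Section~3 states the results,
and Section~4 concludes. All proofs are in the appendix.

Throughout, $\tau\in(0,1)$ is fixed, $\psi_\tau(x)=\tau-1\{x<0\}$ and
$\rho_\tau(x)=x\psi_\tau(x)$. The Euclidean norm is $\|\cdot\|$, and $P_n$
denotes a sample average. The positive constants $c$ and $C$ may change between
occurrences. They depend only on $\tau$ and the constants in
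Assumptions~\ref{as:bound}--\ref{as:lip}. When a particular mixing rate or growth
rate is specified, they may also depend on its parameters.

\section{Model Framework and QPC Screening}

We observe $(Y_{i+1},X_i)$ for $i=1,\dots,n$, where $X_i\in\mathbb R^{p'}$. The
first $p\le p'$ coordinates are screened, and any others serve only as controls.
\citet{CL} take $p'=p$. Each $j\le p$ has a nonrandom conditioning set
$S_j\not\ni j$ with $|S_j|\le r$, where $r\ge1$. Let $\pi_j$ minimize
$E\{\rho_\tau(Y_{i+1}-X_{i,S_j}^T\pi)-\rho_\tau(Y_{i+1})\}$, and let $\theta_j$
minimize $E(X_{i,j}-X_{i,S_j}^T\theta)^2$. Put
\[
e_{i,j}=Y_{i+1}-X_{i,S_j}^T\pi_j,\qquad
U_{i,j}=X_{i,j}-X_{i,S_j}^T\theta_j,\qquad \sigma_j^2=EU_{i,j}^2 .
\]
Let $\hat e_{i,j}$ and $\hat U_{i,j}$ be the residuals from any minimizers of the
two sample criteria, and let $\hat\sigma_j^2=n^{-1}\sum_i\hat U_{i,j}^2$. The
population and sample QPCs are
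\[
\qpc_j=\frac{E\,\psi_\tau(e_{i,j})U_{i,j}}{\sqrt{\tau(1-\tau)\sigma_j^2}},
\qquad
\hq_j=\frac{n^{-1}\sum_i\psi_\tau(\hat e_{i,j})\hat U_{i,j}}
{\sqrt{\tau(1-\tau)\hat\sigma_j^2}},
\]
with $\hq_j=0$ if $\hat\sigma_j=0$. Screening keeps the indices with large
$|\hq_j|$. Its target is a set $M_*$ of relevant predictors, such as the support
of $\beta_\tau$ in the model $Q_{Y_{i+1}}(\tau\mid X_i)=X_i^T\beta_\tau$. Our
convergence bounds do not require this model to hold.

\section{Theory of QPC}

\subsection{Uniform convergence under an arbitrary mixing rate}

The coefficient $\beta(k)$ of a sequence $(W_i)$ is the supremum over $l$ of the
total variation distance between the joint law of
$((W_i)_{i\le l},(W_i)_{i\ge l+k})$ and the product of its two marginals. Let $b$
be any nonincreasing sequence with $b(0)=1$ and $b(k)\to0$. The following
conditions refer to every $j\le p$.

\begin{assumption}\label{as:mix}
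The sequence $(Y_{i+1},X_{i,j},X_{i,S_j})$ is stationary, and $\beta(k)\le b(k)$
for all $k\ge1$.
\end{assumption}

\begin{assumption}\label{as:bound}
The variable $U_{i,j}$ and all coordinates of $X_i$ are bounded in absolute value
by $M$.
\end{assumption}

\begin{assumption}\label{as:eig}
Both $\sigma_j^2$ and the smallest eigenvalue of $EX_{i,S_j}X_{i,S_j}^T$ are at
least $\lambda_0>0$.
\end{assumption}

\begin{assumption}\label{as:dens}
Given $(X_{i,j},X_{i,S_j})$, the residual $e_{i,j}$ has a density that is at most
$\bar f$ everywhere and at least $\underline f>0$ on $[-h,h]$, where $h>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
This density is $M$-Lipschitz.
\end{assumption}

\begin{rem}
These conditions are weaker than those used by \citet{CL}. Their mixing
assumption is written for each pair $(Y_{i+1},X_{i,j})$, but their proofs apply
it to the group in Assumption~\ref{as:mix}. Their proof also uses the lower bound
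on $\sigma_j^2$. We make the lower bound on the density local, since no density
is bounded below on the whole line. We drop their bounds on $X_{i,S_j}^T\pi_j$,
on the sample cross moments and on the largest eigenvalue. We need no
nonlinearity condition of the kind used by \citet{BC}.
\end{rem}

Dependence enters through the mixing time $q(v)=\min\{k\ge1:b(k)\le v\}$. For
$0<u\le1$ and $t\ge1$, define
\begin{gather}
\Lambda(u)=\sum_{k=0}^{q(u)-1}\min\{1,r\,b(k)\},\qquad
T(u,t)=t\int_1^\infty q\big(ue^{-\min(s,t)}\big)\frac{ds}{s^2},\notag\\
N(u,t)=\frac{t\Lambda(u)}{ru^2}+\frac{T(u,t)}{u}.\label{eq:N}
\end{gather}
The factor $\Lambda$ is the variance inflation caused by clustered visits to an
event of probability $1/r$. The quantity $T$ controls how many observations can
be affected by long spells of dependence at confidence level $1-e^{-t}$.

\begin{thm}\label{thm:1}
Suppose that Assumptions~\ref{as:mix}--\ref{as:dens} hold. There are constants
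$c_0,C_0,C$, not depending on $b$, with the following property. Let $t\ge1$,
$0<u\le c_0/r$, and
\begin{equation}\label{eq:cond}
n\ge C_0\{N(u,t)+r\,q(u)\log(2r)\}.
\end{equation}
\begin{enumerate}
\item[(a)] With probability at least $1-Cpe^{-t}$,
\[
\max_{j\le p}|\hq_j-\qpc_j|\le C\left\{r^{1/2}u+\sqrt{r\Lambda(u)/n}\right\}.
\]
\item[(b)] If Assumption~\ref{as:lip} also holds and $n\ge r^{3/2}q(u)/u$, the
bound in (a) can be replaced by $Cr^{1/2}u$.
\end{enumerate}
\end{thm}

Since $T(u,t)\ge tq(u)$, the last term in \eqref{eq:cond} is at most $N(u,t)$
when $t\ge\log(2r)$. If $r\le t$, the bound in (a) is already of order
$r^{1/2}u$.

To compare with \eqref{eq:CL}, take $b(k)=e^{-Bk}$. Then
$\Lambda(u)\le C\log(er)$ and $T(u,t)\le Ct\log(et/u)$. Let $0<\kappa<1/2$ and
$r\asymp n^\gamma$ with $0\le\gamma<\min\{2\kappa,1-2\kappa\}$. The choices
$u=n^{-\kappa}\{\log(er)/r\}^{1/2}$ and $t=cn^{1-2\kappa}$ satisfy
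\eqref{eq:cond}, $u\le c_0/r$ and $r\le t$ for large $n$. Hence
\[
P\Big(\max_{j\le p}|\hq_j-\qpc_j|>Cn^{-\kappa}\sqrt{\log(er)}\Big)
\le Cp\,e^{-cn^{1-2\kappa}} .
\]
This contains Theorem~1 of \citet{CL}, with a smaller error, a smaller exceptional
probability and twice the range of $\kappa$.

\subsection{Sharpness and the boundary of consistency}

Let $\cP$ be the class of laws and conditioning sets that satisfy
Assumptions~\ref{as:mix}--\ref{as:lip} for given $b$, $r$ and $p$. We take
$M,\bar f$ large enough and $\lambda_0,\underline f,h$ small enough, depending
only on $\tau$. Put
\[
T_*(u,t)=\sup_{1\le s\le t}\ \frac ts\,q(ue^{-s}).
\]
Directly from the definitions, $T_*\le T\le(1+\log t)\,T_*$.

\begin{thm}\label{thm:2}
There are constants $c,C$, depending only on $\tau$, such that the following
holds for every $b$, every $t\ge1$ and every $0<u\le c/r$. Each error below
occurs with probability at least $c\min\{1,pe^{-t}\}$ under some member of $\cP$.
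\begin{enumerate}
\item[(a)] If $n\le t\Lambda(u)/(ru^2)$, then
$\max_j|\tq_j-\qpc_j|\ge cr^{1/2}u$ for any given estimator $\tq$.
\item[(b)] If $n\le cT_*(u,t)/u$, then $\max_j|\hq_j-\qpc_j|\ge cr^{1/2}u$.
\item[(c)] If $C\le r\le cn$ and $n\le c\,r\,T_*(1/r,t)$, then
$\max_j|\hq_j-\qpc_j|\ge c$.
\end{enumerate}
\end{thm}

Take $t=\log p$. For every mixing rate, the first term of \eqref{eq:N} is
necessary for all estimators. The second is necessary for the sample QPC, up to a
factor of at most $1+\log\log p$. Part (c) explains the restriction $u\le c_0/r$:
near $u=1/r$, the error of the sample QPC becomes of constant order.

For the standard mixing rates the factor $\log\log p$ disappears. We call the
sample QPC \emph{uniformly consistent} if its maximal error tends to zero in
probability uniformly over $\cP$. We call $\epsilon_n$ its \emph{exact rate} if
this error is $O_P(\epsilon_n)$ uniformly over $\cP$ and exceeds $c\epsilon_n$
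with probability at least $c$ under some member of $\cP$.

\begin{cor}\label{cor:1}
Let $p\ge\max\{3,r\}$ and $r=o(n)$.
\begin{enumerate}
\item[(i)] Let $b(k)=(1+k)^{-a}$ with $a>0$. The sample QPC is uniformly
consistent if and only if
\[
p\,r^{1+a}=o(n^a).
\]
In this region its exact rate is $r^{1/2}(p/n^a)^{1/(1+a)}$ if $a<1$. If $a>1$
and $r^{4a+1}\le n^{a-1}$, its exact rate is
\[
\sqrt{\frac{r^{1/a}\log p}{n}}+r^{1/2}\Big(\frac{p}{n^a}\Big)^{1/(1+a)} .
\]
\item[(ii)] Let $b(k)=\exp(-Bk^\nu)$ with $0<\nu\le1$, and let $r\asymp n^\gamma$
with $0<\gamma<1$. Put
\[
R_n=\frac rn\left\{(\log n)^{1/\nu}\log p+(\log p)^{1/\nu}\right\}.
\]
The sample QPC is uniformly consistent if $R_n\le c$, and it is not if
$R_n\ge C$. If $R_n\le c$, and either $\gamma<1/4$ or $r\le\log p$, its exact
rate is
\[
\sqrt{\frac{(\log n)^{1/\nu}\log p}{n}}+\frac{r^{1/2}(\log p)^{1/\nu}}{n}.
\]
\end{enumerate}
\end{cor}

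\begin{rem}\label{rem:scope}
The examples behind Theorem~\ref{thm:2} use disjoint sets of controls. If one
insists on $p'=p$, they give the same theorem with $\lfloor p/(r+1)\rfloor$ in
place of $p$. This leaves part (ii) unchanged when $p\ge r^2$, and leaves a gap
of a factor $r$ in the admissible $p$ in part (i). The examples also use a
response whose range is of order $r$. Our assumptions permit this, since they do
not restrict the tails of the response. Under a tail restriction the region of
consistency may be larger.
\end{rem}

\subsection{Admitting more predictors, and the screening property}

Under slow mixing, $p$ is limited by the term $T(u,\log p)/u$. We give two ways
to reduce this term. The first changes the statistic. Cut the sample into
$\lfloor n/n_0\rfloor$ consecutive blocks of length $n_0$, and let
$\hq_j^{\rm med}$ be a median of the sample QPCs of the blocks. This is the
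median-of-means device \citep[see][for mixing data]{LO,LT26}.

\begin{proposition}\label{prop:med}
There is a constant $t_0$ with the following property. Suppose that
$(n_0,u,t_0)$ satisfies the conditions on $(n,u,t)$ in either part of
Theorem~\ref{thm:1}, and let $\epsilon_0$ be the resulting error bound. If
$t\ge1$ and $n\ge C\{n_0t+T(c,t)\}$, then
\[
P\Big(\max_{j\le p}|\hq^{\rm med}_j-\qpc_j|>\epsilon_0\Big)\le Cpe^{-t}.
\]
In particular, let $b(k)=(1+k)^{-a}$ with $a>1$, let $r\le n^\gamma$ with
$\gamma<(a-1)/(4a+1)$, and let $p\to\infty$ with $p=o(n^a)$. The minimax rate
over $\cP$ is then $(r^{1/a}\log p/n)^{1/2}$, and $\hq^{\rm med}$ attains it with
$n_0=\lfloor cn/\log p\rfloor$.
\end{proposition}

In this setting, if $p\ge n^a/r^{1+a}$, the median is rate optimal although the
sample QPC is not uniformly consistent. The second way keeps the sample QPC and
strengthens the mixing assumption.

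\begin{proposition}\label{prop:joint}
Suppose that the whole vector $(Y_{i+1},X_i)$ is stationary with
$\beta(k)\le b(k)$. Consider $J$ pairs $(j,S)$ with $|S|\le r$, each satisfying
the assumptions of Theorem~\ref{thm:1}. If also $n\ge\Lambda(u)\log J/(ru^2)$,
then the bounds of that theorem hold for all $J$ pairs at once, with new
constants and with probability at least $1-Ce^{-t}$.
\end{proposition}

Taking all pairs, so that $\log J\le(r+1)\log(p'+1)$, covers the data-dependent
conditioning sets of stepwise algorithms. Finally, each of these bounds gives a
screening guarantee.

\begin{proposition}\label{prop:screen}
Let $\tq$ be either estimator, let $\epsilon_n$ be one of its error bounds above,
and put $\hat M=\{j:|\tq_j|\ge2\epsilon_n\}$. Suppose that
$\min_{j\in M_*}|\qpc_j|\ge3\epsilon_n$. With the probability attached to that
bound, $M_*\subset\hat M$ and $|\hat M|\le\epsilon_n^{-1}\sum_j|\qpc_j|$. If also
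$|\qpc_j|<\epsilon_n$ for all $j\notin M_*$, then $\hat M=M_*$ on the same event.
\end{proposition}

\section{Summary}

QPC screening is valid under every $\beta$-mixing rate, in a range of dimensions
set jointly by that rate and the size of the conditioning sets. We located the
boundary of this range for polynomial, stretched exponential and geometric
mixing. We also showed that a median over blocks enlarges it under polynomial
mixing. Besides the points in Remark~\ref{rem:scope}, two questions are not
settled here. We have not closed the gap between $T_*$ and $T$ for general rates.
We have also not shown that the term $\{r\Lambda(u)/n\}^{1/2}$ is sharp when $r$
is too large for Theorem~\ref{thm:1}(b).

\appendix
\section{Proofs}

\subsection{Known results and auxiliary lemmas}

Besides the classical inequalities for independent variables, we use four known
results. Classes of functions are countable. Classes that depend continuously on
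a parameter are identified with countable dense subclasses.

\begin{enumerate}
\item[(K1)] \emph{Coupling} \citep{Ber,DMR}. Let $\xi_1,\dots,\xi_k$ take values
in Polish spaces. Suppose that each has $\beta$-dependence at most $v$ with the
vector of its predecessors. On an enlarged space there are independent $\xi_i^*$
such that $\xi_i^*$ has the law of $\xi_i$ and $P(\xi_i^*\ne\xi_i)\le v$.
\item[(K2)] \emph{Concentration} \citep[Theorem 1.1(a)]{KR}. Let
$S=\sup_f|\sum_kf_k(\xi_k)|$ with independent $\xi_k$. Suppose that the terms are
centered and bounded by $\ell$, and that each sum has variance at most
$\varsigma^2$. Then $\log Ee^{\lambda S}\le C\lambda(ES+\lambda\varsigma^2)$ for
$0\le\lambda\le1/\ell$, with $C$ absolute.
\item[(K3)] \emph{Symmetrization and contraction} \citep[Lemma 6.3 and Theorem
4.12]{LT}. Let $W_1,\dots,W_m$ be i.i.d., let $Z_i$ be a function of $W_i$, and
let $\varepsilon_i$ be independent fair signs. Suppose that $R(0,W)=0$ and that
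$R(\cdot,W)$ is $\omega(W)$-Lipschitz on an interval containing $0$ and all
$Z^T\delta$ with $\delta\in\cD$. Then
\[
E\sup_{\delta\in\cD}|(P_m-P)R(Z^T\delta,W)|
\le4E\sup_{\delta\in\cD}\Big|\frac1m\sum_i\varepsilon_i\omega(W_i)Z_i^T\delta\Big|.
\]
\item[(K4)] \emph{VC classes} \citep[Theorems 2.6.4 and 2.14.1]{VW}. For i.i.d.\
data, a function $F$, and sets $A$ in a class of VC dimension at most $k\ge1$,
we have $E\sup_A|(P_m-P)F1_A|\le C(k\,EF^2/m)^{1/2}$.
\end{enumerate}

Write $\Lambda=\Lambda(u)$, $\epsilon=r^{1/2}u$ and
$d=\epsilon+(r\Lambda/n)^{1/2}$. Since $b(k)\ge v$ for $k<q(v)$ when $v\le1$,
\begin{equation}\label{eq:facts}
rv\,q(v)\le\Lambda\le q(u)\le T(u,t)/t\qquad\text{for }u\le v\le1/r .
\end{equation}

In the first two lemmas, $(W_i)$ is stationary with $\beta(k)\le b(k)$, and
$0<u\le1/r$, $t\ge1$ and $n\ge8N(u,t)$. A class $\cF$ has \emph{scale} $s$ if
$|f|\le r^{1/2}s$ and $Ef^2\le s^2$ for all $f\in\cF$. A sequence $(W_i')$ is
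\emph{admissible} if each term has the law of $W_1$ and its mixing coefficients
are at most $b$. Replacing consecutive blocks of an admissible sequence by
independent copies preserves admissibility. Define
\[
\cE(\cF)=\sup\ \frac1nE\sup_{f\in\cF}\Big|\sum_{i\in I}\{f(W_i')-Ef\}\Big|,
\]
where the outer supremum is over admissible sequences and
$I\subset\{1,\dots,n\}$.

\begin{lem}\label{lem:conc}
If $\cF$ has scale $s$, then $\sup_{\cF}|(P_n-P)f|\le C\{\cE(\cF)+s\epsilon\}$
with probability at least $1-6e^{-t}$. The constant $C$ is absolute.
\end{lem}

\begin{lem}\label{lem:mean}
The following bounds hold with absolute constants.
\begin{enumerate}
\item[(i)] If $|f|\le F$ on $\cF$, $v\ge u$ and $m=\lceil n/q(v)\rceil$, then
$\cE(\cF)\le2Fv+2E\sup_{\cF}|(P_m-P)f|$, where $P_m$ is based on an i.i.d.\
sample.
\item[(ii)] If $\xi$ is a vector function with $\|\xi\|\le F$, then
$\cE(\{\delta^T\xi:\|\delta\|\le1\})\le CF\{u+(\Lambda/n)^{1/2}\}$.
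\item[(iii)] A single function of scale $s$ has $\cE\le Cs\epsilon$.
\item[(iv)] If $\cF_1,\dots,\cF_J$ have scale $s$ and $n\ge\Lambda\log J/(ru^2)$,
then $\cE(\bigcup_j\cF_j)\le C\{\max_j\cE(\cF_j)+s\epsilon\}$.
\end{enumerate}
\end{lem}

In the next two lemmas, assume the conditions of Theorem~\ref{thm:1}(a), with
$c_0$ small and $C_0$ large. Then $d\le1$. Fix $j$, write $e,U$ for
$e_{i,j},U_{i,j}$, and put $Z=(EX_{S_j}X_{S_j}^T)^{-1/2}X_{S_j}$. With
$K=\max\{1,M\lambda_0^{-1/2}\}$,
\[
EZZ^T=I,\qquad\|Z\|\le Kr^{1/2},\qquad E\psi_\tau(e)Z=0,\qquad EUZ=0 .
\]
If $S_j$ is empty, all terms containing $Z$ vanish and the two lemmas are
trivial. Let $H(x)=x^2$ for $|x|\le1$ and $H(x)=2|x|-1$ otherwise. Define the
convex losses
\[
\mathcal L_1(x)=\rho_\tau(e-x)-\rho_\tau(e),\qquad \mathcal L_2(x)=H(x)-2Ux .
\]

\begin{lem}\label{lem:loss}
With probability at least $1-Ce^{-t}$, the following holds for $k=1,2$. We have
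$\inf_\delta P_n\mathcal L_k(Z^T\delta)\ge-Cd^2$, and every minimizer has norm at
most $C(d+r^{1/2}d^2)$.
\end{lem}

\begin{lem}\label{lem:ties}
Let $\Xi=\sup_\delta P_n1\{e=Z^T\delta\}$. For each $v\in[u,1/r]$, we have
$\Xi\le C\{v+rq(v)/n\}$ with probability at least $1-6e^{-t}$.
\end{lem}

The lower bounds use \emph{spell processes}. Let $(L_i,\sigma_i)_{i\in\mathbb Z}$
be i.i.d.\ marks, where $L_i$ is a bounded nonnegative integer and $\sigma_i$ is
a sign. Spell $i$ covers the times in $[i,i+L_i)$. Put $\zeta_k=\sigma_i$ if
spell $i$ is the only one covering $k$, and $\zeta_k=0$ if no spell or several
spells cover $k$. The process is \emph{fair} if $\sigma_i$ is a fair sign
independent of $L_i$.

\begin{lem}\label{lem:spell}
A spell process is stationary, with $P(\zeta_0\ne0)\le EL$ and
$\beta(k)\le2E(L-k)_+$. If $u\le1/6$, $t\ge1$ and $1\le nu\le T_*(u,t)/24$, there
is a fair spell process with $\beta(k)\le b(k)$ and $EL\le u/4$ such that
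\begin{equation}\label{eq:spell}
P\Big(\zeta_1,\dots,\zeta_n\ge0\ \text{ and }\ nu\le\sum_{i\le n}\zeta_i\le3nu\Big)
\ge e^{-t-5}.
\end{equation}
\end{lem}

\subsection{Proof of Lemma \ref{lem:conc}}

\begin{proof}
We adapt the Cantor-type blocking of \citet{MPR}, with gaps chosen from $b$, and
average over its translates. After centering and dividing by $2r^{1/2}s$, we may
assume that $Ef=0$, $|f|\le1$ and $Ef^2\le1/r$. We must then prove the bound
$C(\cE+u)$, where $\cE=\cE(\cF)$.

\emph{Blocking.} Put $\ell_0=\lfloor nu/t\rfloor$. Since $nu\ge8T(u,t)\ge8t$, we
have $nu/(2t)\le\ell_0\le nu/t$. Let $L=\lceil\log_2t\rceil$. For $0\le l\le L$,
set $\ell_l=2^l\ell_0$ and $g_l=q(ue^{-\min(2^l,t)})$. Comparison with the
integral defining $T$ gives
\[
\sum_{l=0}^L\frac{g_l}{\ell_l}\le\frac{2T(u,t)}{t\ell_0}\le\frac12 .
\]
For all $l\le L$ and $k\in\mathbb Z$, delete the last $g_l$ integers of
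$(k\ell_l,(k+1)\ell_l]$. The remaining set $\mathcal K$ has period $\ell_L$ and
density at least $1/2$. For $1\le y\le\ell_L$, let
$I_y=(\mathcal K+y)\cap[1,n]$ and $S_y=\sup_f|\sum_{i\in I_y}f(W_i)|$. Every
$i\in[1,n]$ belongs to the same number of sets $I_y$, and this number is at least
$\ell_L/2$. Therefore $n\sup_f|P_nf|\le2\bar S$, where $\bar S$ is the average of
the $S_y$.

\emph{Decoupling.} Fix $y$. A level-$l$ piece is the intersection of $I_y$ with a
translated interval $(k\ell_l,(k+1)\ell_l]+y$. Distinct level-$l$ pieces are more
than $g_l$ apart. Let $S^{(l)}$ be the version of $S_y$ in which the level-$l$
pieces are independent and have their original laws. By (K1), we can arrange that
$E|S_y-S^{(L)}|\le2nue^{-t}$.

Let $\lambda=1/(4\ell_0)$. For $l<L$, pass from $S^{(l+1)}$ to $S^{(l)}$ by making
the two halves of one piece independent at a time. Condition on all other pieces.
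The ratio of the largest to the smallest value of the exponential of $\lambda$
times the supremum is at most $e^{2\lambda\ell_{l+1}}=e^{2^l}$. The law of the
piece changes by at most $b(g_l)\le ue^{-2^l}$ in total variation. So the
exponential moment before a split is at most $1+u$ times the one after it. The
total number of splits with two nonempty halves is at most the number of nonempty
level-0 pieces, which is at most $3n/\ell_0$. Hence
\[
Ee^{\lambda S^{(L)}}\le e^{3nu/\ell_0}Ee^{\lambda S^{(0)}}
\le e^{6t}Ee^{\lambda S^{(0)}}.
\]

\emph{Concentration.} The covariance at lag $k$ is at most $\min\{1/r,2b(k)\}$ in
absolute value. Each sum in $S^{(0)}$ therefore has variance at most
$\varsigma^2=4n(\Lambda/r+u\ell_0)$, and
$\lambda\varsigma^2\le2t\Lambda/(ru)+nu\le2nu$. Also $ES^{(0)}\le n\cE$ and
$t\le4\lambda nu$. By (K2), $Ee^{\lambda(S^{(L)}-x)}\le e^{-t}$ for
$x=Cn(\cE+u)$ with $C$ large. It follows that
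\[
E(S_y-x)_+\le2nue^{-t}+\lambda^{-1}e^{-t}\le6nue^{-t}.
\]
By convexity, $\bar S$ satisfies the same bound. Markov's inequality gives
$P(\bar S>x+nu)\le6e^{-t}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mean}}

\begin{proof}
For (i), split $I$ into residue classes modulo $q(v)$ and apply (K1) within each.
The total cost in expectation is at most $2Fnv$. Each class has at most $m$
elements, and the expected supremum of a centered i.i.d.\ sum is nondecreasing in
the number of terms. Since $q(v)m\le2n$, the claim follows.

For the other parts, cut $[1,n]$ into blocks of length $q(u)$. Apply (K1)
separately to the odd and the even blocks. For functions bounded by one, this
costs at most $2nu$. If $\xi$ is centered and $\|\xi\|\le1$, each of the two
coupled sums has second moment at most
\[
2n\sum_{k<q(u)}\min\{E\|\xi\|^2,2b(k)\}.
\]
This is at most $4n\Lambda$, which proves (ii). Under the normalization of
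Lemma~\ref{lem:conc} it is at most $4n\Lambda/r\le(nu)^2$, which proves (iii).

For (iv), use the same normalization and let $S_j$ be the supremum over $\cF_j$
of one coupled sum. Take $\lambda=ru/\Lambda$, which is at most $1/q(u)$ by
\eqref{eq:facts}. By Jensen's inequality and (K2),
\[
E\max_jS_j\le\frac1\lambda\log\sum_jEe^{\lambda S_j}
\le\frac{\log J}{\lambda}+Cn\Big\{\max_j\cE(\cF_j)+u\Big\}.
\]
Finally, $\lambda^{-1}\log J\le nu$ by assumption.
\end{proof}

\subsection{Proof of Lemma \ref{lem:loss}}

\begin{proof}
Let $\mathcal L$ be either loss. It is $C$-Lipschitz and has the form
$\mathcal L(x)=-\xi x+R(x)$, where $|\xi|\le C$ and $E\xi Z=0$. For
$\mathcal L_2$ we have $R=H$. For $\mathcal L_1$, the identity of \citet{Kn} gives
$R(x)=\int_0^x(1\{e\le y\}-1\{e\le0\})\,dy$, so that
$E\{R(x)\mid Z\}\ge\underline f\int_0^{|x|}\min(y,h)\,dy$. In both cases,
\begin{equation}\label{eq:curv}
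E\mathcal L(Z^T\delta)\ge c_1EH(Z^T\delta)\qquad\text{for all }\delta .
\end{equation}

Let $D=Ad$, where $A\ge1$ will be chosen below, and put
$\cD=\{\delta:EH(Z^T\delta)\le D^2\}$. Until that choice, $C$ does not depend on
$A$, $c_0$ or $C_0$. Since $x^2\le H(x)\max(1,|x|)$, every $\delta\in\cD$
satisfies $\|\delta\|^2\le D^2\max(1,Kr^{1/2}\|\delta\|)$. Thus
\[
\|\delta\|\le s:=\max\{D,Kr^{1/2}D^2\},\qquad|Z^T\delta|\le\eta:=Kr^{1/2}s .
\]
The class $\cF=\{\mathcal L(Z^T\delta):\delta\in\cD\}$ has scale $Cs$, and
$s\epsilon\le D^2(A^{-1}+Kc_0)$. We bound $\cE(\cF)$ in two cases.

\emph{Case 1: $Kr^{1/2}D\le1$.} Here $s=D$ and $\eta\le1$. By
Lemma~\ref{lem:mean}(ii), the linear part of the loss contributes at most $CDd$.
On $[-\eta,\eta]$, the remainder $R$ is $\omega$-Lipschitz, where
$\omega=1\{|e|\le\eta\}$ for $\mathcal L_1$ and $\omega=2\eta$ for
$\mathcal L_2$. In both cases $E\omega^2\|Z\|^2\le Cr\eta$. Take
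$v=d/r^{1/2}\in[u,1/r]$. Then $\eta q(v)\le KA\Lambda$ by \eqref{eq:facts}. By
Lemma~\ref{lem:mean}(i) and (K3), the remainder contributes at most
\[
C\eta v+CD\{r\eta q(v)/n\}^{1/2}\le CA^{1/2}Dd .
\]
Hence $\cE(\cF)\le CD^2A^{-1/2}$.

\emph{Case 2: $Kr^{1/2}D>1$.} Here $\eta=K^2rD^2$. Take $v=c_0/r$ and
$m=\lceil n/q(v)\rceil$. By \eqref{eq:facts} and \eqref{eq:cond},
\begin{equation}\label{eq:m}
m\ge\max\{c_0n/\Lambda,\ C_0r\log(2r)\}.
\end{equation}
Lemma~\ref{lem:mean}(i) and (K3) give
$\cE(\cF)\le Cc_0D^2+CE\sup_{\cD}|g^T\delta|$, where
$g=m^{-1}\sum_i\varepsilon_iZ_i$ for an i.i.d.\ sample. Let $Z'$ be an
independent copy of $Z$, and put $w=g^TZ'$. Then
$g^T\delta=E(w\,Z'^T\delta\mid g)$. For $|x|\le\eta$,
\[
|wx|\le c_0H(x)+w^2/c_0+\eta|w|1\{|w|>c_0\}.
\]
Indeed, when $|w|\le c_0$ this follows from Young's inequality if $|x|\le1$, and
from $|x|\le H(x)$ otherwise. Given $Z'$, the variable $w$ is an average of $m$
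independent centered terms. Their absolute values and their variances are at most
$K^2r$. Bernstein's inequality therefore gives
\[
E\sup_{\cD}|g^T\delta|\le c_0D^2+\frac{K^2r}{c_0m}
+2K^4r^2D^2\exp\Big(-\frac{c_0^2m}{4K^2r}\Big).
\]
By \eqref{eq:m}, the second term is at most $K^2D^2/(c_0A)^2$. The third is at
most $c_0D^2$ if $C_0$ is large in terms of $c_0$ and $K$.

In either case, Lemma~\ref{lem:conc} shows that, with probability at least
$1-6e^{-t}$,
\[
\sup_{\cD}|(P_n-P)\mathcal L(Z^T\delta)|\le CD^2\{c_0+A^{-1/2}+(c_0A)^{-2}\}.
\]
Choose $c_0$ small and then $A$ large, so that this is at most $c_1D^2/2$. By
\eqref{eq:curv}, the empirical loss is then at least $-c_1D^2/2$ on $\cD$ and is
positive on the boundary of $\cD$. It is convex and vanishes at zero, so it is
positive outside $\cD$. Both claims follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ties}}

\begin{proof}
Let $\cF$ consist of the functions $1\{|e-Z^T\delta|<\iota\}$ with rational
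$\delta$, where $0<\iota\le u/(2\bar f)$. Then $\Xi\le\sup_{\cF}P_nf$ and
$Ef\le u$, so $\cF$ has scale $r^{-1/2}$. Consider an i.i.d.\ sample of size
$m=\lceil n/q(v)\rceil$. Given the $Z_i$, the residuals have a joint density.
Almost surely, every vector of $r+1$ residuals thus has positive distance from
the column space of the corresponding design matrix. By dominated convergence,
$E\sup_{\cF}P_mf\le2r/m$ for small $\iota$. Lemma~\ref{lem:mean}(i) now gives
$\cE(\cF)\le C\{v+rq(v)/n\}$, and Lemma~\ref{lem:conc} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:spell}}

\begin{proof}
Stationarity and the bound on $P(\zeta_0\neq0)$ are immediate. Resample the marks
at all times $i\le0$. This gives a copy of $(\zeta_l)_{l\ge k}$ that is
independent of $(\zeta_l)_{l\le0}$. It differs from the original only if an old
or a new spell starting at some $i\le0$ reaches time $k$. That event has
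probability at most $2E(L-k)_+$.

For the last claim, choose $s\in[1,t]$ with $(t/s)q(ue^{-s})\ge T_*(u,t)/2$. Put
\[
k_0=\min\{\lceil t/(12s)\rceil,\lceil nu\rceil\},\qquad\ell=\lceil nu/k_0\rceil .
\]
Then $\ell\le q(ue^{-s})$ and $nu\le k_0\ell\le3nu\le n/2$. Let $L=\ell$ with
probability $\varpi=ue^{-s}/(4\ell)$, and let $L=0$ otherwise. Then
$\beta(k)\le ue^{-s}\le b(k)$ for $k<\ell$, and $\beta(k)=0$ for $k\ge\ell$.

There are $\binom{n-k_0\ell+k_0}{k_0}\ge\{n/(2k_0)\}^{k_0}$ ways to place $k_0$
disjoint spells inside $[1,n]$. The event in \eqref{eq:spell} occurs if one such
placement is realized with positive signs and no other spell meets $[1,n]$. Since
$e^{-s}/12\le n\varpi/k_0\le1/4$, its probability is at least
\[
\Big(\frac{n\varpi}{4k_0}\Big)^{k_0}(1-\varpi)^{2n}\ge e^{-k_0(s+5)} .
\]
If $k_0=1$, this is at least $e^{-t-5}$. Otherwise $k_0\le t/(6s)$, and it is at
least $e^{-t}$.
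\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

\begin{proof}
By the union bound, it suffices to treat one $j$. We work on the intersection of
a bounded number of events, each of probability at least $1-Ce^{-t}$. Write
$X=X_{i,j}$, and put
\[
\phi=E\psi_\tau(e)U=E\psi_\tau(e)X,\qquad\hat\phi=P_n\psi_\tau(\hat e)\hat U .
\]

\emph{The denominator.} Since $x^2\ge H(x)$, Lemma~\ref{lem:loss} gives
\[
P_n(\hat U-U)^2=P_nU^2-\hat\sigma_j^2
=-\inf_\delta P_n\{(Z^T\delta)^2-2UZ^T\delta\}\le Cd^2 .
\]
Lemmas~\ref{lem:conc} and \ref{lem:mean}(iii), applied to $U^2$, then give
\begin{equation}\label{eq:den}
|\hat\sigma_j^2-\sigma_j^2|\le C(\epsilon+d^2).
\end{equation}

\emph{The numerator.} By the subgradient condition for quantile regression, there
are $\hat a_i\in[\tau-1,\tau]$ such that $P_n\hat aZ=0$ and
$\hat a_i=\psi_\tau(\hat e_i)$ whenever $\hat e_i\ne0$. In particular,
$P_n\hat a\hat U=P_n\hat aX$. By the Cauchy--Schwarz inequality,
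\begin{equation}\label{eq:num}
|\hat\phi-P_n\hat aX|\le P_n1\{\hat e=0\}|\hat U|
\le M\Xi+C\Xi^{1/2}d\le C(\Xi+d^2).
\end{equation}

\emph{Part (a).} Apply Lemma~\ref{lem:ties} with $v=\min\{d/r^{1/2},1/r\}$. By
\eqref{eq:facts}, $rq(v)/n\le d^2/(rv)\le d$. Hence $\Xi\le Cd$.

We have $\rho_\tau(x)\ge\hat a_ix$ for all $x$. Lemma~\ref{lem:loss} gives
$P_n\hat ae=P_n\rho_\tau(\hat e)\ge P_n\rho_\tau(e)-Cd^2$. Therefore, for every
real $y$,
\[
P_n\rho_\tau(e-yX)\ge P_n\rho_\tau(e)-Cd^2-yP_n\hat aX .
\]
Put $\varphi_y=\{\rho_\tau(e)-\rho_\tau(e-yX)\}/y$ and take $y=\pm d$. This yields
\[
P_n\varphi_d-Cd\le P_n\hat aX\le P_n\varphi_{-d}+Cd .
\]
Here $|\varphi_{\pm d}|\le M$ and
$|E\varphi_{\pm d}-\phi|\le MP(|e|\le Md)\le Cd$. Lemmas~\ref{lem:conc} and
\ref{lem:mean}(iii) give $|(P_n-P)\varphi_{\pm d}|\le C\epsilon$. With
\eqref{eq:num}, we obtain $|\hat\phi-\phi|\le Cd$.

If the right side of \eqref{eq:den} is at most $\lambda_0/2$, part (a) follows by
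taking the ratio. Otherwise $d\ge c$, and it holds because both QPCs are bounded
by $\{\tau(1-\tau)\}^{-1/2}$.

\emph{Part (b).} We may assume that $(r\Lambda/n)^{1/2}>\epsilon$, since otherwise
(a) suffices. Then $d^2\le4r\Lambda/n$. Using $\Lambda/n\le ru^2$,
$\Lambda\le q(u)$ and $n\ge r^{3/2}q(u)/u$, we get
\begin{equation}\label{eq:d}
d\le2ru,\qquad r^{1/2}d^2\le4u,\qquad r^{1/2}d\le2 .
\end{equation}
Write $\hat e=e-Z^T\hat\delta$. By Lemma~\ref{lem:loss}, $\|\hat\delta\|<C_1d$ for
a constant $C_1$. Lemma~\ref{lem:ties} with $v=u$ gives $\Xi\le Cu$.

Let $f_0$ be the conditional density of $e$ at zero given $(X,Z)$, and put
\[
V=X-Z^T(Ef_0ZZ^T)^{-1}Ef_0ZX,\qquad g_\delta=\psi_\tau(e-Z^T\delta)V .
\]
Then $V$ has scale $C$, $Ef_0ZV=0$, $Eg_0=\phi$ and $P_n\hat aX=P_n\hat aV$.
Choose a rational $\tilde\delta$ with $\|\tilde\delta\|\le C_1d$, so close to
$\hat\delta$ that no nonzero residual changes sign. Then
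\[
|P_n\hat aV-P_ng_{\tilde\delta}|\le Cr^{1/2}\Xi\le C\epsilon .
\]
For $\|\delta\|\le C_1d$, Assumption~\ref{as:lip}, the identity $Ef_0ZV=0$ and
\eqref{eq:d} give
\[
|Eg_\delta-\phi|\le CE|V|(Z^T\delta)^2\le Cr^{1/2}d^2\le C\epsilon .
\]

It remains to bound the empirical process of
$\cF=\{g_\delta:\delta\text{ rational},\ \|\delta\|\le C_1d\}$, which has scale
$C$. With $\eta=KC_1r^{1/2}d$ and $F=V1\{|e|\le\eta\}$,
\[
g_\delta-g_0=F\,(1\{e<0\}-1\{e<Z^T\delta\}),\qquad EF^2\le C\eta .
\]
The sets $\{e<Z^T\delta\}$ have VC dimension at most $r+1$.
Lemma~\ref{lem:mean}(i) and (iii), together with (K4), give
\[
\cE(\cF)\le C\epsilon+C\{r\eta q(u)/n\}^{1/2}\le C\epsilon+C(du)^{1/2}
\le C\epsilon .
\]
By Lemma~\ref{lem:conc}, $|P_n\hat aX-\phi|\le C\epsilon$. The right sides of
\eqref{eq:den} and \eqref{eq:num} are also at most $C\epsilon$. We conclude as in
part (a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}

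\begin{proof}
All three parts use one model, in which the quantile regression reduces to a
one-dimensional problem.

\emph{The response.} Put $\kappa_0=\tau(1-\tau)/3$ and $\tri(y)=(1-|y|)_+$. Let
$(\Omega_i,Y_{i+1})$ be i.i.d., where $\Omega$ is a fair sign. With
$k_\Omega=\kappa_0(1+\Omega/2)$, let the density of $Y$ given $\Omega$ be
\[
(\tau-k_\Omega)\tri(y+r+1)+2k_\Omega\tri(y)+(1-\tau-k_\Omega)\tri(y-r-1).
\]
Put $\chi(y)=\operatorname{sign}(y)1\{|y|>1\}$ and $\Delta(y)=\int_0^y\tri$. For
$0\le y\le r$, we have $\min(y,1)/2\le\Delta(y)\le\min(y,1/2)$ and
\begin{equation}\label{eq:mom}
\begin{gathered}
E\psi_\tau(Y-y)=-2\kappa_0\Delta(y),\qquad
E\psi_\tau(Y-y)\Omega=-\kappa_0\Delta(y),\\
E\psi_\tau(Y-y)\chi(Y)=5\kappa_0 .
\end{gathered}
\end{equation}

\emph{The predictors.} Let $r'$ be the power of two in $(r/2,r]$, and let
$\mathbf h_1,\dots,\mathbf h_{r'}\in\{\pm1\}^{r'}$ be the orthogonal rows of a
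Hadamard matrix. Take $w=1/(3r^{1/2})$ in (a) and (b), and $w=1/(3r)$ in (c).
Give each $j\le p$ its own $r'$ controls and its own spell process
$\zeta=\zeta^{(j)}$, with $\beta(k)\le b(k)$ and
$\mu:=P(\zeta_0\ne0)\le1/(4r)$. These processes are independent of each other and
of $(\Omega_i,Y_{i+1})_i$. Using fresh randomness for each $(i,j)$, generate
$(X_{i,j},X_{i,S_j})$ as follows.
\begin{itemize}
\item If $\zeta_i=0$, it equals $(\Omega_i,w\mathbf h_1)$ with probability $1/2$,
and $(0,\mathbf h_k)$ with probability $1/(2r')$ for each $k$. Observations of the
first kind are called \emph{bulk} observations.
\item If $\zeta_i\ne0$, it equals $(0,\mathbf h_1)$ with probability
$\{1+\zeta_i\chi(Y_{i+1})\}/2$, and $(0,0)$ otherwise.
\end{itemize}
Assumption~\ref{as:mix} holds because all randomness other than $\zeta$ is i.i.d.\
over time. Also $\theta_j=0$, $\sigma_j^2=(1-\mu)/2$, and the Gram matrix is at
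least $(1-\mu)I/2$. So Assumptions~\ref{as:bound} and \ref{as:eig} hold.

Put $z_i=\mathbf h_1^TX_{i,S_j}/r'\in\{0,w,1\}$. The quantile criterion separates
in the coordinates $\mathbf h_k^T\pi$. Only $x=\mathbf h_1^T\pi$ affects the QPC,
and it is obtained by regressing $Y$ on $z$.

Suppose that $0\le\bar\zeta:=E\zeta_0\le\mu/2$. By \eqref{eq:mom}, for
$0\le x\le1$,
\[
Ez\psi_\tau(Y-zx)=\kappa_0\Big[\frac52\bar\zeta
-\Big(\frac{1-\mu}{r'}+\mu\Big)\Delta(x)-(1-\mu)w\Delta(wx)\Big].
\]
If $r\bar\zeta$ is small, the root satisfies $x\asymp r\bar\zeta$ and $x\le1/2$.
The numerator of the QPC is $-(1-\mu)\kappa_0\Delta(wx)/2$, so
\begin{equation}\label{eq:popq}
|\qpc_j|\asymp wr\bar\zeta .
\end{equation}
The density of $Y$ given $(X_{i,j},X_{i,S_j})$ is its density given $\Omega$, or
its marginal density, with each triangle reweighted by a factor in $[1/3,3]$. All
population fitted values lie in $[0,1/2]$. Thus Assumptions~\ref{as:dens} and
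\ref{as:lip} hold with $h=1/4$. If $\zeta$ is fair, then $\qpc_j=0$.

\emph{Part (a).} We use the standard second-moment comparison with a mixture. We
prove the claim under the weaker condition $n\le C_2t\Lambda/(ru^2)$, for any
fixed $C_2\ge4$. Put $\tilde b(k)=\min\{b(k),1/r\}1\{k<q(u)\}$ and
\[
P(L=l)=\frac{\tilde b(l-1)-\tilde b(l)}{4l},\qquad1\le l\le q(u),
\]
with the remaining mass at zero. Then $E(L-k)_+\le b(k)/4$, $EL=1/(4r)$ and
$EL^2=\Lambda/(4r)$.

Under $P_0$, all spell processes are fair. Under $P_j$, process $j$ instead has
$E(\sigma\mid L)=\vartheta L$, where $\vartheta=C_2^{-1/2}ru/\Lambda$. By
\eqref{eq:facts}, $\vartheta L\le1/2$, so $\bar\zeta\le\mu/2$. Given that one
spell covers time $0$, no other does with probability at least $3/4$. Hence
$\bar\zeta\asymp\vartheta EL^2\asymp u$. By \eqref{eq:popq},
$|\qpc_j|\ge2c\epsilon$ under $P_j$ for some $c>0$, whereas all QPCs vanish under
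$P_0$.

The data depend on at most $n+q(u)$ marks of each process. Reveal these marks,
and let $\mathcal R_j$ be the resulting likelihood ratio of $P_j$ to $P_0$. The
$\mathcal R_j$ are independent under $P_0$, and
\[
E_0\mathcal R_j^2\le(1+\vartheta^2EL^2)^{n+q(u)}
\le\exp\Big\{\frac{(n+q(u))ru^2}{4C_2\Lambda}\Big\}\le e^{t+1}.
\]
Their average $\bar{\mathcal R}$ satisfies
$E_0\bar{\mathcal R}^2\le1+e^{t+1}/p$. For any test of $P_0$ against the uniform
mixture of the $P_j$, the two error probabilities sum to at least
\[
E_0\min(1,\bar{\mathcal R})\ge E_0\frac{\bar{\mathcal R}}{1+\bar{\mathcal R}}
\ge\frac1{1+E_0\bar{\mathcal R}^2}\ge\frac1{2+e^{t+1}/p}.
\]
The middle step is Jensen's inequality under the mixture. Apply this to the test
that rejects when $\max_j|\tq_j|\ge c\epsilon$. This proves (a).

\emph{Parts (b) and (c).} In (c), put $u=1/r$. We may assume that $nru^2\ge C_2$
for a large constant $C_2$. In (c), this follows from $r\le cn$. In (b), the
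opposite case is covered by the proof of (a). In particular, $nu\ge1$ and
$n\ge C_2r$.

Use the fair processes of Lemma~\ref{lem:spell}, so that all population QPCs
vanish. With probability at least $c\min\{1,pe^{-t}\}$, the event in
\eqref{eq:spell} occurs for some $j$. Condition on all spell processes and fix
such a $j$. The observations are now independent, and the number $n'$ of times
with $\zeta_i=0$ is at least $n/2$. All $O_P$ bounds below are conditional and
depend only on $\tau$.

Let $G(x)=\sum_iz_i\psi_\tau(Y_{i+1}-z_ix)$, which is nonincreasing. By
\eqref{eq:mom}, for $0\le x\le r$,
\[
EG(x)\ge\kappa_0n\{2u-\Delta(x)/r'-w\Delta(wx)\},\qquad
\operatorname{var}G(x)\le\sum_iEz_i^2\le Cn/r .
\]
Take $x_0=ru/4$ in (b) and $x_0=r$ in (c). In both cases
$EG(x_0)\ge\kappa_0nu/2$, so $P\{G(x_0)\le0\}\le C/(nru^2)$.

At $x=r/w\ge r+2$, all terms with $z_i=1$ are negative. The bulk terms have total
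mean $-wn'\kappa_0/2$ and variance at most $w^2n$. So $P\{G(r/w)\ge0\}\le C/n$.
Outside these two events, every sample minimizer $\hat x$ satisfies
$wx_0\le w\hat x\le r$.

By (K4) and \eqref{eq:mom}, uniformly over $0\le y\le r$,
\[
\frac1n\sum_{\rm bulk}\psi_\tau(Y_{i+1}-y)\Omega_i
=-\frac{n'}{2n}\kappa_0\Delta(y)+O_P(n^{-1/2}).
\]
The least squares residual is $\hat U_i=X_{i,j}-z_i\hat\theta$, where
\[
\hat\theta=\frac{w\sum_{\rm bulk}\Omega_i}{\sum_iz_i^2}=O_P(w^{-1}n^{-1/2}).
\]
Almost surely, at most one observation with $z_i\ne0$ has a zero quantile
residual. The subgradient condition then gives $|G(\hat x)|\le1$. Since
$w^{-1}\le3n$, the term $\hat\theta G(\hat x)/n$ in the numerator of $\hq_j$ is
$O_P(n^{-1/2})$. That numerator is therefore at least
\[
\frac{\kappa_0}{8}\min(wx_0,1)-O_P(n^{-1/2})
\]
in absolute value. Moreover $\hat\sigma_j\le1$, and $\hat\sigma_j>0$ as soon as
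both signs of $\Omega$ occur in the bulk. Finally,
$wx_0=\epsilon/12\ge(C_2/n)^{1/2}/12$ in (b), and $wx_0=1/3$ in (c). For $C_2$
large, the stated errors occur with conditional probability at least $1/2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:1}}

\begin{proof}
We always take $t\ge\log p$, so the last term of \eqref{eq:cond} is at most
$2N(u,t)$.

(i) Here $cv^{-1/a}\le q(v)\le v^{-1/a}$ for $v\le1$. Hence
$T\asymp T_*\asymp(e^t/u)^{1/a}$. Take $t=\log(Ap)$ with $A$ a large constant.

Suppose that $pr^{1+a}=o(n^a)$, and take $u=c'/r$ with any fixed $c'\le c_0$. By
\eqref{eq:facts}, $N(u,t)=o(n)$ and $r\Lambda/n\to0$. Theorem~\ref{thm:1}(a)
bounds the error by $Cc'+o(1)$ with probability at least $1-C/A$. This proves
consistency.

Conversely, suppose that $pr^{1+a}/n^a$ is bounded away from zero along a
subsequence. Pass to a further subsequence on which $r$ is bounded or diverges.
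For $A$ large, Theorem~\ref{thm:2}(b) with $u=c/r$ applies in the first case, and
Theorem~\ref{thm:2}(c) applies in the second. Both exclude consistency.

For the rates, put $u_1=(p/n^a)^{1/(1+a)}$ and $u_2=(r^{1/a-1}\log p/n)^{1/2}$.
Both are $o(1/r)$ in the region of consistency.

If $a<1$, then $\Lambda(u)\le Cru^{1-1/a}$. A large multiple $u$ of $u_1$
satisfies \eqref{eq:cond}, and $\Lambda/n\le Cru^2p^{-1/a}\le Cu^2$.
Theorem~\ref{thm:1}(a) gives the upper bound.

If $a>1$, then $\Lambda(u)\asymp r^{1/a}$ for $u\le1/r$. A large multiple $u$ of
$u_1+u_2$ satisfies \eqref{eq:cond}. Since $u\ge(rn)^{-1/2}$, the condition
$r^{4a+1}\le n^{a-1}$ implies $r^{3/2}q(u)/u\le n$. Theorem~\ref{thm:1}(b) gives
the upper bound.

The lower bounds follow from Theorem~\ref{thm:2} with $t=\log p$. Use part (b)
with $u=cu_1$ and, when $a>1$, part (a) with $u=cu_2$.

(ii) Put $l_n=(\log n)^{1/\nu}$. For $1/n\le u\le1/r$, we have
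$q(u)\asymp\Lambda(u)\asymp l_n$ and $q(ue^{-s})\asymp l_n+s^{1/\nu}$. Hence
$T_*(u,t)\asymp tl_n+t^{1/\nu}$, and $T(u,t)$ has the same order when $t\le n$.

If $R_n\le c$, apply Theorem~\ref{thm:1}(a) with $u=c_0/r$ and $t=2\log p$. The
error is at most $C\{r^{-1/2}+(\log p)^{-1/2}\}$, which tends to zero. If
$R_n\ge C$, apply Theorem~\ref{thm:2}(c) with $t=\log p$.

For the rate, put $u_3=\{l_n\log p/(rn)\}^{1/2}$ and $u_4=(\log p)^{1/\nu}/n$.
When $R_n$ is small, both are at most a small multiple of $1/r$, and
$l_n\log p/n\le u_3$. A large multiple $u$ of $\max(u_3,u_4)$ then satisfies
\eqref{eq:cond} with $t=2\log p$. Use Theorem~\ref{thm:1}(a) if $r\le\log p$. Use
Theorem~\ref{thm:1}(b) if $\gamma<1/4$, since then
$r^{3/2}q(u)/u\le Cr^2n^{1/2}l_n=o(n)$. The lower bound is
Theorem~\ref{thm:2}(a) or (b), with $u=c\max(u_3,u_4)$ and $t=\log p$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:med}}

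\begin{proof}
Fix $j$, and let $I_l$ indicate that block $l$ has error greater than
$\epsilon_0$. Choose $t_0$ so that Theorem~\ref{thm:1}, applied to this $j$ alone,
gives $EI_l\le1/4$. The sequence $(I_l)$ is stationary, with mixing coefficients
at most $b((k-1)n_0+1)$. Mark the quantities attached to this bound by a prime,
and compute them with $r=1$. Then $q'(v)\le2+q(v)/n_0$, so
\[
N'(v,t)\le2v^{-2}T'(v,t)\le2v^{-2}\{2t+T(v,t)/n_0\}.
\]
Take $v=c$ small. The assumption on $n$ gives
$\lfloor n/n_0\rfloor\ge8N'(c,t)$. By Lemmas~\ref{lem:conc} and
\ref{lem:mean}(iii), the average of the $I_l$ is below $1/2$ with probability at
least $1-6e^{-t}$. The median then has error at most $\epsilon_0$. A union bound
proves the first claim.

For the second claim, choose $t\le2\log p$ such that $t-\log p\to\infty$ and
$e^t=o(n^a)$. Then $T(c,t)=o(n)$. Take $u=C(r^{1/a-1}/n_0)^{1/2}$. Since
$n_0\ge cn/\log n$, we have $ru\to0$ and $r^{3/2}u^{-1-1/a}=o(n_0)$. Thus
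Theorem~\ref{thm:1}(b) applies to each block, with
$\epsilon_0\le C(r^{1/a}\log p/n)^{1/2}$. Theorem~\ref{thm:2}(a), with $t=\log p$
and $u=c(r^{1/a-1}\log p/n)^{1/2}$, gives the matching lower bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:joint}}

\begin{proof}
The proof of Theorem~\ref{thm:1}, including Lemmas~\ref{lem:loss} and
\ref{lem:ties}, applies Lemma~\ref{lem:conc} to a bounded number of classes.
Their scales and the bounds on $\cE$ do not depend on the pair $(j,S)$. Apply
Lemma~\ref{lem:conc} instead to the union of each class over the $J$ pairs, with
$W_i=(Y_{i+1},X_i)$. By Lemma~\ref{lem:mean}(iv), each deviation bound grows only
by an absolute factor. The rest of the proof is unchanged, and the final union
bound is no longer needed.
\end{proof}

\subsection{Proof of Proposition \ref{prop:screen}}

\begin{proof}
When the maximal error is at most $\epsilon_n$,
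\[
\{j:|\qpc_j|\ge3\epsilon_n\}\subset\hat M\subset\{j:|\qpc_j|\ge\epsilon_n\}.
\]
All three claims follow from these inclusions.
\end{proof}

\end{document}
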